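# Sampling Time of Regularized Non-Acyclic Generative Flow Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The cycles of a generative flow can be removed by penalizing a norm of its edgeflow matrix. We ask which norms also yield a fast sampler, and we answer for all mixed $\ell_{r,p}$ norms with $1\le r,p<\infty$ on Cayley graphs. At bounded degree, each of them gives a sampling time at most of order the diameter times the logarithm of the number of states. Compared with the fastest flow, however, they fall into three classes. The worst-case slowdown is bounded if $p=1$, logarithmic for the Frobenius norm, and polynomial for every other norm, already on a two-dimensional grid. Thus the entrywise $\ell_{3/2}$ norm is polynomially worse than both $\ell_1$ and $\ell_2$, and squared state flows are polynomially worse than squared edgeflows.

## 1 Introduction

GFlowNets (Bengio et al. 2021) sample from an unnormalized reward by following a flow on a directed graph. Brunswic et al. (2024) extended them to graphs with cycles, with Cayley graphs as a leading example. In that setting a reward has many flows, and those containing a large circulation, or *0-flow*, take a long time to sample. Their Theorem 1 shows that, with a stable loss, a vanishing regularizer that increases along 0-flows selects an acyclic flow. They suggest a norm of the edgeflow matrix as a way to shorten the sampling time.

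Acyclicity alone only bounds the sampling time by the number of states, which is $20!$ in their permutation experiment. The entrywise $\ell_1$ norm is known to select a fastest flow (Morozov et al. 2025). To our knowledge, the sampling time of the flows selected by the other norms has not been studied.

One might expect a gradual deterioration as the norm moves away from $\ell_1$. We show instead that, among mixed norms with outer exponent $p>1$, the Frobenius norm is the only one with subpolynomial slowdown.

**Main Contributions & Outline of the Paper.** 1) Section 3.1 bounds the sampling time on any Cayley graph, for every mixed norm with $p>1$ and every smooth, strictly convex, increasing separable regularizer. 2) Section 3.2 states our main result, the classification of mixed norms by their slowdown. 3) Section 4 constructs the rewards behind the lower bounds, by a form of convex integration with polynomial control of the finest scale. All proofs are in Appendix A.

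## 2 Background: Regularized Flows on Cayley Graphs

Let $S^*$ be a finite group with $n\ge2$ elements. Let $\Sigma=\Sigma^{-1}$ be a set of $d$ generators, not containing the identity, and let $G$ be the Cayley graph, of diameter $D$. We call the edges $s\to s\sigma$ *moves*. Each state also has an edge from the source $s_0$ and a *terminal* edge to the sink $s_f$.

A reward is a nonzero function $R:S^*\to\mathbb R_+$. Put $Z=\sum_sR(s)$ and $z=Z/n$. As in the Cayley graph experiments of Brunswic et al. (2024), the initial policy is uniform. An *$R$-flow* is therefore a non-negative function $F$ on edges such that
$$F(s_0\to s)=z,\qquad F(s\to s_f)=R(s),\qquad F_{\rm in}(s)=F_{\rm out}(s)\qquad(s\in S^*).$$

The sampler follows outgoing edges proportionally to $F$. By the sampling theorem (Brunswic et al. 2024, Theorem 2), it stops at an almost surely finite time $\tau$, at a state of law $R/Z$. Its expected sampling time is
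$$T(F):=\mathbb E(\tau)=\frac1Z\sum_{s\in S^*}F_{\rm out}(s)=1+\frac1Z\sum_{\text{moves }e}F(e).\tag{1}$$
See Morozov et al. (2025) or Appendix A.1. We write $T^*(R)$ for the minimum of $T$ over $R$-flows.

**Definition 1.** For $1\le r,p<\infty$, let
$$\mathcal R_{r,p}(F)=\sum_{s\in S^*}\|F(s\to\cdot)\|_r^p,$$
where the row $F(s\to\cdot)$ consists of the $d$ moves and the terminal edge. An *$(r,p)$-regularized flow* is a minimizer of $\mathcal R_{r,p}$ among $R$-flows. The *slowdown* $\Lambda_{r,p}(G)$ is the supremum of $T(F)/T^*(R)$ over all rewards $R$ and all their $(r,p)$-regularized flows $F$.

These are the flows that vanishing regularization selects. Indeed, let the loss $\mathcal L\ge0$ vanish on $R$-flows, and let $F_\alpha$ minimize $\mathcal L+\alpha\mathcal R_{r,p}$. Then $\mathcal R_{r,p}(F_\alpha)\le\mathcal R_{r,p}(F')$ for every $R$-flow $F'$. Hence any $R$-flow that is a limit of the $F_\alpha$ is $(r,p)$-regularized.

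## 3 From Acyclicity to Sampling Time

### 3.1 A Common Upper Bound

On Cayley graphs, convex regularization gives much more than acyclicity.

**Theorem 1.** *Let $F$ minimize one of the following among $R$-flows:*

- *$\sum_e\psi(F(e))$, where $\psi$ is $C^1$, increasing and strictly convex. In this case put $K=1$.*
- *$\mathcal R_{r,p}$ with $p>1$. In this case put $K=(d+1)^{|p-r|/(r(p-1))}$.*

*Then*
$$T(F)\le 9\,(K+1)(d+1)\,D\log n .$$

**Example 1.** Generate $\mathfrak S_q$ by the transposition $(1\,2)$, the cycle $(1\,2\cdots q)$ and its inverse. Then $d=3$ and $D=O(q^2)$. Each of these regularizers gives $T(F)=O(q^3\log q)$ for every reward, where acyclicity alone gives $q!$.

### 3.2 Classification of Matrix Norms

Theorem 1 does not say whether easy rewards receive fast samplers. This is what the slowdown measures. Let $\mathbb Z_W^2$ be the periodic grid, with generators $\pm e_1,\pm e_2$.

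**Theorem 2.** *Let $1\le r,p<\infty$. There are $c,C>0$, depending only on $r$ and $p$, such that the following hold.*

*(a) If $p=1$, then $\Lambda_{r,1}(G)\le(d+1)^{1-1/r}$ for every Cayley graph $G$.*

*(b) If $r=p=2$, then $\Lambda_{2,2}(G)\le2\sqrt d\,\log n$ for every Cayley graph $G$, and $\Lambda_{2,2}(\mathbb Z_W^2)\ge c\log W$ for all large $W$.*

*(c) In every other case, $\Lambda_{r,p}(\mathbb Z_W^2)\ge W^{c}$ for all large $W$.*

*The lower bounds are witnessed by rewards with $T^*(R)\le C$ and $\max_s|R(s)/z-1|\le W^{-c}$.*

The upper bound in (b) is a form of the known localization of electrical flows (Section 5.1). The main new statement is (c). There the target is almost equal to the initial distribution and can be sampled exactly in a bounded expected number of steps, yet the regularized flow takes polynomially many.

**Example 2.** Theorems 1 and 2 give the following slowdowns on $\mathbb Z_W^2$.

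| Regularizer | $(r,p)$ | Slowdown |
|---|---|---|
| $\sum_eF(e)$ | $(1,1)$ | $1$ |
| $\sum_eF(e)^p$, $1<p<2$ | $(p,p)$ | $W^{\Theta(1)}$ |
| $\sum_eF(e)^2$ | $(2,2)$ | $\Theta(\log W)$ |
| $\sum_eF(e)^p$, $p>2$ | $(p,p)$ | $W^{\Theta(1)}$ |
| $\sum_sF_{\rm out}(s)^2$ | $(1,2)$ | $W^{\Theta(1)}$ |

The last line arises naturally. If each state visited by the sampler is charged its state flow, the expected charge is $Z^{-1}\sum_sF_{\rm out}(s)^2$.

## 4 Slow Regularized Flows

Fix $r\ge1$ and $p>1$. Put $\gamma=1/(p-1)$ and let $r'$ be the conjugate exponent of $r$. From now on, $c$ and $C$ denote positive constants depending only on $r$ and $p$.

A regularized flow is driven by the gradient of a potential. We look for a potential whose flow is close in $\ell_1$ to a 0-flow. Subtracting that 0-flow then leaves a much smaller flow with the same reward.

### 4.1 A Continuous Model

For $a\in\mathbb R^2$, let
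$$H(a)=\{h\in\mathbb R^2:\ |h|_r=|a|_{r'}^\gamma,\ \ h\cdot a=|h|_r|a|_{r'}\}.$$
These are the flows that are optimal for the potential gradient $a$, when the terminal edge is neglected. We call $a$ *regular* if $H(a)$ is a single point $h(a)$. Every $a$ is regular, except when $r=1$ and $|a_1|=|a_2|\neq0$.

A 0-flow is modelled by a divergence-free field $b=\nabla^\perp v:=(\partial_2v,-\partial_1v)$. Define the *defect*, the *size*, and their geometric mean:
$$Q(a,b)=\max_{h\in H(a)}|b-h|_r,\qquad N(a,b)=|a|_{r'}^\gamma+|b|_r,\qquad\Psi=\sqrt{QN}.$$
Then $Q\le\Psi\le N$. Since $H$ is locally bounded with closed graph, $Q$ and $\Psi$ are upper semicontinuous. All three functions are multiplied by $\lambda$ under the scaling
$$(a,b)\mapsto(\lambda^{p-1}a,\lambda b),\qquad\lambda>0.\tag{2}$$

Divide $[0,1]^2$ into $L^2$ equal squares, and cut each along its diagonal of slope $1$. Let $\mathcal P_L$ be the space of continuous functions that are affine on each triangle and vanish on the boundary of $[0,1]^2$. Note that $\mathcal P_L\subset\mathcal P_{kL}$ for every integer $k\ge1$. Integrals without a stated domain are over $[0,1]^2$.

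The map $h$ is linear only for $r=p=2$. A nonlinear $h$ can turn an oscillating gradient of mean zero into a flow of nonzero mean. The first lemma shows that this is enough to cancel any defect.

**Lemma 1.** *If $(r,p)\ne(2,2)$, then for all $a,b\in\mathbb R^2$,*
$$\inf_{j\ge1}\ \inf_{\varphi,\chi\in\mathcal P_{2^j}}\int\Psi(a+\nabla\varphi,\,b+\nabla^\perp\chi)=0.$$

A polynomial bound requires a fixed gain on a fixed mesh, uniformly in $(a,b)$. We work with $\Psi$ because its square root provides this gain when the defect is small compared with the size.

**Lemma 2.** *If $(r,p)\neq(2,2)$, there is an integer $M$ such that every $(a,b)$ admits $\varphi,\chi\in\mathcal P_M$ with*
$$\int\Psi(a+\nabla\varphi,b+\nabla^\perp\chi)\le\tfrac12\Psi(a,b),\qquad N(a+\nabla\varphi,b+\nabla^\perp\chi)\le M\,N(a,b).$$

**Definition 2.** An *$(L,\delta)$-pair* consists of $u,v\in\mathcal P_L$ such that
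$$N(\nabla u,\nabla^\perp v)\le L,\qquad\int|\nabla^\perp v|_r\ge1,\qquad\int Q(\nabla u,\nabla^\perp v)\le\delta.$$

**Proposition 1.** *If $(r,p)\ne(2,2)$, there is an integer $L_0$ such that an $\big(L_0(2M)^k,(3/4)^k\big)$-pair exists for every $k\ge0$. If $r=p=2$, an $(L,C/\log L)$-pair exists for every large $L$.*

### 4.2 Back to the Graph

**Proposition 2.** *Suppose that an $(L,\delta)$-pair exists with $1/L\le\delta\le c$, and let $W\ge L^{2p+6}$. Then there is a reward $R$ on $\mathbb Z_W^2$ such that*
$$\max_s|R(s)/z-1|\le C/L,\qquad T^*(R)\le C,\qquad T(\widehat F)\ge\frac1{4\delta}$$
*for every $(r,p)$-regularized flow $\widehat F$.*

Propositions 1 and 2 together give the lower bounds of Theorem 2.

## 5 Conclusion and Discussion

All mixed norms remove cycles, and on Cayley graphs of bounded degree they all sample in time at most of order $D\log n$. Only the norms with $p=1$ and the Frobenius norm always stay within a subpolynomial factor of the fastest flow.

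### 5.1 Related Works

The regularization scheme is that of Brunswic et al. (2024). Morozov et al. (2025) identify minimal sampling time with minimal total flow, and note that the training distribution can bias the regularizer. Morozov et al. (2026) and Maksimov et al. (2026) relate the minimal flow to shortest paths and to optimal transport. These optimality results concern $r=p=1$.

For $r=p=2$ the regularized flow is an electrical flow. Schild, Rao and Srivastava (2018) proved that electrical flows are localized, and Gurel-Gurevich, Nachmias and Sachdeva (2026) obtained the optimal logarithmic bound. The upper bound in Theorem 2(b) is the Cayley graph form of their result, and we prove it only for completeness.

Theorem 1 adapts to nonlinear regularizers the level-set method used for electrical flows on expanders (see Florescu et al. 2024). It also uses the expansion argument of Aldous (1987) and Babai and Szegedy (1992).

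The closest work to Theorem 2(c) is in elliptic regularity. Building on Colombo and Tione (2022), Schikorra (2024) disproved Calderón–Zygmund estimates at small exponents for the $p$-Laplacian. He makes $h(\nabla u)$ close to $\nabla^\perp v$ in what is our case $r=2$, and we take this idea from him. Schikorra and Vincent (2026) study such failures for equations with linear growth.

Schikorra's construction uses explicit laminates and does not bound the finest scale, so it gives no rate in the number of states. Our proof covers all $(r,p)\neq(2,2)$ with $p>1$, including multivalued $H$, and keeps the mesh polynomial in $1/\delta$. Our use of homogeneous rank-one convex envelopes is in the spirit of Kirchheim and Kristensen (2016). Convex integration at a geometric rate appears in elasticity (Rüland, Zillinger and Zwicknagl 2018).

### 5.2 Limitations

First, the exponent in Theorem 2(c) comes from compactness. It is not explicit and may be small.

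Second, the results concern exact minimizers and worst-case rewards. We do not analyze training dynamics or a fixed regularization strength, and we ran no experiments.

Finally, the initial policy is uniform. We do not classify norms for a single starting state, nor do we treat norms that couple different rows, such as the spectral norm.

## References

- Aldous, D. 1987. On the Markov chain simulation method for uniform combinatorial distributions and simulated annealing. *Probab. Engrg. Inform. Sci.* 1.
- Babai, L.; Szegedy, M. 1992. Local expansion of symmetrical graphs. *Combin. Probab. Comput.* 1.
- Bengio, E.; Jain, M.; Korablyov, M.; Precup, D.; Bengio, Y. 2021. Flow network based generative models for non-iterative diverse candidate generation. *NeurIPS*.
- Brunswic, L.; Li, Y.; Xu, Y.; Jui, S.; Ma, L. 2024. A theory of non-acyclic generative flow networks. *AAAI*. arXiv:2312.15246.
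- Colombo, M.; Tione, R. 2022. Non-classical solutions of the $p$-Laplace equation. arXiv:2201.07484.
- Dacorogna, B. 2008. *Direct Methods in the Calculus of Variations*, 2nd ed. Springer.
- Florescu, C.; Kyng, R.; Probst Gutenberg, M.; Sachdeva, S. 2024. Optimal electrical oblivious routing on expanders. *ICALP*.
- Gurel-Gurevich, O.; Nachmias, A.; Sachdeva, S. 2026. A tight bound on localization of electrical flows. Preprint.
- Kirchheim, B.; Kristensen, J. 2016. On rank one convex functions that are homogeneous of degree one. *Arch. Ration. Mech. Anal.* 221.
- Maksimov, I.; Morozov, N.; Belomestny, D.; Samsonov, S. 2026. Your GFlowNet secretly learns an optimal transport plan. arXiv:2606.06272.
- Morozov, N.; Maksimov, I.; Tiapkin, D.; Samsonov, S. 2025. Revisiting non-acyclic GFlowNets in discrete environments. *ICML*. arXiv:2502.07735.
- Morozov, N.; Maksimov, I.; Tiapkin, D.; Samsonov, S. 2026. Learning shortest paths with generative flow networks. arXiv:2603.01786.
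- Rüland, A.; Zillinger, C.; Zwicknagl, B. 2018. Higher Sobolev regularity of convex integration solutions in elasticity: the Dirichlet problem with affine data in $\mathrm{int}(K^{lc})$. *SIAM J. Math. Anal.* 50.
- Schikorra, A. 2024. Failure of $L^r$-Calderón–Zygmund estimates for the $p$-Laplace equation for small $r$. arXiv:2408.03546.
- Schikorra, A.; Vincent, A. 2026. Calderón–Zygmund estimates and their failure for PDE with linear growth. arXiv:2611.15636.
- Schild, A.; Rao, S.; Srivastava, N. 2018. Localization of electrical flows. *SODA*.

## A Proofs

### A.1 Formula (1) and Proof of Theorem 1

Let $P$ be the transition matrix of the sampler restricted to $S^*$. Flow matching reads $F_{\rm out}=z\mathbf 1+F_{\rm out}P$. Every state is a possible start and $\tau$ is almost surely finite, so $P^k\to0$. Hence $F_{\rm out}/Z=n^{-1}\sum_{k\ge0}\mathbf 1P^k$ is the vector of expected numbers of visits. This proves (1).

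**Optimality conditions.** Let $F$ be as in Theorem 1. The Karush–Kuhn–Tucker conditions give a potential $U:S^*\to\mathbb R$ such that, for every move $e=(s\to s')$,
$$U(s')-U(s)\le\partial_e,\quad\text{with equality if }F(e)>0.$$
Here $\partial_e=\psi'(F(e))$ in the first case, and $\partial_e=\|F(s\to\cdot)\|_r^{p-r}F(e)^{r-1}$ in the second (with $0^0=1$).

At each state choose a *main edge*, that is, a move or terminal edge carrying the largest flow $m(s)>0$ of the row. Let $Y(s)$ be the largest increment of $U$ along a move from $s$. Then:

1. Moves with positive flow strictly increase $U$.
2. If the main edge of $s$ is a move, its increment is $Y(s)$.
3. If the main edge of $s$ is a move and $Y(s)\le Y(\tilde s)$, then $m(s)\le K\,m(\tilde s)$.

Property 1 holds because $\partial_e>0$ when $F(e)>0$. Property 2 holds because, within a row, $\partial_e$ is nondecreasing in $F(e)$.

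For property 3, in the first case $\psi'(m(s))=Y(s)\le Y(\tilde s)\le\psi'(m(\tilde s))$. In the second case the same chain gives $\lambda^{p-r}m(s)^{p-1}\le\tilde\lambda^{p-r}m(\tilde s)^{p-1}$. Here $\lambda,\tilde\lambda\in[1,(d+1)^{1/r}]$ are the ratios of the row norms to the largest entries.

**Level sets.** Let $A_t=\{U\le t\}$. Say that $s\in A_t$ *exits* $A_t$ if its main edge is terminal or ends outside $A_t$. By property 1, only the source feeds $A_t$, so
$$\sum_{s\text{ exits }A_t}m(s)\le Z.\tag{3}$$
By property 2, every state of $A_t$ with a neighbour outside $A_t$ exits it.

Suppose that $k=|A_t|$ satisfies $0<k<n$. The function $g\mapsto|A_tg\setminus A_t|$ on the group is subadditive and has mean $k(n-k)/n$. Hence some generator $\sigma$ satisfies
$$\beta:=|A_t\sigma\setminus A_t|\ge\frac{k(n-k)}{nD}.$$
This gives $\beta$ vertex-disjoint moves leaving $A_t$. Put $j=\lceil\beta/2\rceil$, and let $t'$ be the least level with $|A_{t'}\setminus A_t|\ge j$.

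At most $j-1$ states have potential in $(t,t')$. So at least $\beta-j+1\ge j$ of these moves end at potential $t'$ or more. Their tails exit $A_t$. By (3), one such tail $\tilde s$ has $m(\tilde s)\le Z/j$, and it satisfies $Y(\tilde s)\ge t'-t$.

Now let $s\in A_{t'}\setminus A_t$ be a state that does not exit $A_{t'}$. Then $U(s)<t'$ and $Y(s)\le t'-t$, so $m(s)\le KZ/j$ by property 3. There are fewer than $j$ such states. Applying (3) at level $t'$ to the other states gives
$$\sum_{s\in A_{t'}\setminus A_t}m(s)\le(K+1)Z.$$

**Counting the layers.** Start from $t=\min U$, where every state of $A_t$ exits, and iterate $t\mapsto t'$. Each step increases $k$ by at least $k(n-k)/(2nD)$, so it multiplies $k/(n-k)$ by at least $1+1/(2D)$. This ratio lies in $[1/n,n]$ as long as $0<k<n$. The number of layers is therefore at most
$$2+2(2D+1)\log n\le9D\log n.$$
Since $F_{\rm out}\le(d+1)m$, the theorem follows from (1). ∎

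### A.2 Upper Bounds of Theorem 2

Let $F^*$ be a fastest $R$-flow.

**(a)** For a regularized flow $F$,
$$Z\,T(F)\le(d+1)^{1-1/r}\mathcal R_{r,1}(F)\le(d+1)^{1-1/r}\mathcal R_{r,1}(F^*)\le(d+1)^{1-1/r}Z\,T^*(R).$$

**(b)** Write $\nabla_\sigma f(s)=f(s\sigma)-f(s)$ and $\Delta=\sum_\sigma\nabla_\sigma$. The minimizer $F$ never uses both a move and its reverse. By Thomson's principle, $F(s\to s\sigma)=(\nabla_\sigma\phi(s))^+$, where $-\Delta\phi=R-z$. Its total flow on moves is $\frac12\sum_\sigma\|\nabla_\sigma\phi\|_1$.

Let $k_t=e^{t\Delta}$ be the heat kernel, which is symmetric and left-invariant. For a move $e=(x\to x\sigma_0)$, put $f^e_t=k_t(x\sigma_0,\cdot)-k_t(x,\cdot)$. Since $R-z=\sum_eF^*(e)f_0^e$, we may take
$$\phi=\sum_{\text{moves }e}F^*(e)\int_0^\infty f_t^e\,dt.$$

Put $g_\sigma(t)=\|\nabla_\sigma k_t(1,\cdot)\|_1$. Symmetry and invariance give $\|f_t^e\|_1=g_{\sigma_0}(t)$. The semigroup property then gives $\|\nabla_\sigma f^e_{2t}\|_1\le g_{\sigma_0}(t)g_\sigma(t)$. Hence
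$$\frac12\sum_\sigma\int_0^\infty\|\nabla_\sigma f^e_t\|_1\,dt\le\int_0^\infty g_{\sigma_0}\sum_\sigma g_\sigma\,dt\le\sqrt d\int_0^\infty\sum_\sigma g_\sigma^2\,dt.$$

The entropy of $k_t(1,\cdot)$ increases from $0$ to $\log n$. Its derivative is $\frac12\sum_{\sigma,s}\nabla_\sigma k_t\,\nabla_\sigma\log k_t$, which is at least $\frac12\sum_\sigma g_\sigma^2$ by Pinsker's inequality. So the last integral is at most $2\log n$, and
$$T(F)-1\le2\sqrt d\,\log n\,\big(T^*(R)-1\big).$$
As $2\sqrt d\log n\ge1$, the bound follows. ∎

### A.3 Proof of Lemma 1

We use the following facts (Dacorogna 2008, Theorems 6.9 and 5.3). Let $f\ge0$ be a locally bounded Borel function on $2\times2$ matrices. Consider $\xi\mapsto\inf\int f(\xi+\nabla\Phi)$, where the infimum is over Lipschitz maps $\Phi:[0,1]^2\to\mathbb R^2$ vanishing on the boundary. This function is quasiconvex. It is therefore convex along rank-one lines and locally Lipschitz.

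Let $V(a,b)$ be the infimum of $\int\Psi(a+\nabla\varphi,b+\nabla^\perp\chi)$ over Lipschitz $\varphi,\chi$ vanishing on the boundary. Changing only $a$, or only $b$, changes a single row of the matrix. Hence $V$ is continuous, convex in $a$, and convex in $b$. It also satisfies $0\le V\le\Psi$ and scales like $\Psi$ under (2).

It suffices to prove that $V=0$. Indeed, the nodal interpolants in $\mathcal P_{2^j}$ of such a Lipschitz function have uniformly bounded gradients. By Rademacher's theorem, these converge almost everywhere to its gradient. Upper semicontinuity and the reverse Fatou lemma then give the lemma.

**Reduction to $a=0$.** Put $\rho=V(0,\cdot)$. If $a$ is regular, then $V(a,h(a))=0$. For $w\in\mathbb R^2$ and $t\ge1$, convexity in $b$ and scaling give
$$V(a,h(a)+w)\le\tfrac1tV(a,h(a)+tw)=V\big(t^{1-p}a,\tfrac1th(a)+w\big).$$
Letting $t\to\infty$, we obtain
$$V(a,b)\le\rho(b-h(a))\qquad\text{for regular }a.\tag{4}$$

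**Nonlinearity.** We claim that there is a random vector $A$, with finitely many values, all regular, such that $\mathbb EA=0$ and $\mathbb Eh(A)\ne0$. On the axes, $h(te_i)=\operatorname{sign}(t)|t|^\gamma e_i$.

- If $p\ne2$, take $A=2e_1$ with probability $1/3$ and $A=-e_1$ otherwise. Then $\mathbb Eh(A)=\frac13(2^\gamma-2)e_1\ne0$.
- If $p=2$ and $r\ne2$, take $A$ uniform on $\{(2,1),(-2,0),(0,-1)\}$. Then $3\,\mathbb Eh(A)=h(2,1)-(2,1)$. This is nonzero, because the second coordinate of $h(2,1)$ is $2^{1-r'}\ne\frac12$ times the first.

**Conclusion.** For $t>0$, convexity in $a$ and (4) give
$$\rho(b)\le\mathbb E\,V(t^{p-1}A,b)\le\mathbb E\,\rho\big(b-t\,h(A)\big).$$
Wherever $\rho$ is differentiable, letting $t\to0$ yields $\nabla\rho(b)\cdot\mathbb Eh(A)\le0$. The map $h$ commutes with quarter turns. Applying the inequality to the four rotations of $A$ therefore gives $\nabla\rho(b)=0$.

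Since $\rho$ is locally Lipschitz and $\rho(0)=0$, we get $\rho=0$. By (4), $V$ vanishes for regular $a$, and by continuity it vanishes everywhere. ∎

### A.4 Proof of Lemma 2

If $N(a,b)=0$, take $\varphi=\chi=0$. Otherwise, by (2), we may assume that $N(a,b)=1$. Write $Q=Q(a,b)$, so that $\Psi(a,b)=\sqrt Q$.

Suppose $a$ is not regular. Then $H(a)$ has diameter $2|a|^\gamma_{r'}$, so $Q\ge|a|_{r'}^\gamma$. Since also $Q\ge|b|_r-|a|_{r'}^\gamma$, we get $Q\ge1/3$.

**Small defect.** Suppose that $Q<1/3$, so that $a$ is regular. Let $M_0$ be a power of two, and let $\chi_0$ be the linear function with $\nabla^\perp\chi_0=h(a)-b$. Take $\varphi=0$, and let $\chi\in\mathcal P_{M_0}$ agree with $\chi_0$ at all interior nodes.

The new defect vanishes outside a boundary layer of area at most $4/M_0$. Everywhere, $|\nabla^\perp\chi|_r\le C_1M_0Q$ for an absolute constant $C_1\ge4$.

Assume further that $Q\le\varepsilon_0:=1/(C_1M_0)$. Then the new size is at most $2$, and the new defect is at most $2C_1M_0Q$. Hence
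$$\int\Psi(a,b+\nabla^\perp\chi)\le\frac4{M_0}\sqrt{4C_1M_0Q}=8\sqrt{C_1/M_0}\;\Psi(a,b).$$
Fix $M_0\ge256C_1$. This settles the case $Q\le\varepsilon_0$.

**Large defect.** The set $\{N=1,\ Q\ge\varepsilon_0\}$ is compact, because $Q$ is upper semicontinuous. At each of its points, Lemma 1 gives $\varphi,\chi$ in some $\mathcal P_{2^j}$ with
$$\int\Psi(a+\nabla\varphi,b+\nabla^\perp\chi)<\tfrac12\sqrt{\varepsilon_0}.$$
For fixed $\varphi,\chi$, the left side is a finite sum of upper semicontinuous functions of $(a,b)$. So the inequality holds on an open set, and finitely many choices of $(\varphi,\chi)$ cover the compact set. On that set, $\Psi\ge\sqrt{\varepsilon_0}$.

Finally, take a power of two $M\ge M_0$ such that all these functions lie in $\mathcal P_M$ and all the new sizes are at most $M$. ∎

### A.5 Proof of Proposition 1

**The case $(r,p)\ne(2,2)$.** Take $u_0=0$. Let $v_0\in\mathcal P_4$ be the hat function of the central node, scaled so that $\int|\nabla^\perp v_0|_r=1$. Choose a multiple $L_0$ of $4$ that bounds $|\nabla^\perp v_0|_r$, and put $L_k=L_0(2M)^k$. Initially $\int\Psi(\nabla u_0,\nabla^\perp v_0)=1$.

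Suppose that $u_k,v_k\in\mathcal P_{L_k}$ have been built. Each triangle contains, at its right angle, a square of side $1/(2L_k)$ covering half of its area. On this square $(\nabla u_k,\nabla^\perp v_k)$ is constant. Add there the functions $\varphi,\chi$ given by Lemma 2, rescaled to the square so as to keep their gradients. This defines $u_{k+1},v_{k+1}\in\mathcal P_{L_{k+1}}$.

This step multiplies $\int\Psi$ by at most $3/4$, and $\sup N$ by at most $M$. By Jensen's inequality on each square, it does not decrease $\int|\nabla^\perp v|_r$. Since $Q\le\Psi$, the functions $u_k,v_k$ form an $(L_k,(3/4)^k)$-pair.

**The case $r=p=2$.** Here $h(a)=a$. Let $\zeta$ be the complex coordinate centred at $(\frac12,\frac12)$, and let $\varepsilon=L^{-1/3}$. Choose a smooth cutoff $\kappa$ equal to $1$ on $[2\varepsilon,\frac1{10}]$ and to $0$ outside $[\varepsilon,\frac15]$, whose inner transition is a fixed profile rescaled by $\varepsilon$. Put $u+iv=\kappa(|\zeta|)/\zeta$.

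By the Cauchy–Riemann equations, $\nabla u=\nabla^\perp v$ outside the two transition annuli. Hence
$$\int|\nabla u-\nabla^\perp v|_2\le C,\qquad\int|\nabla^\perp v|_2\ge2\pi\log\frac1{20\varepsilon}.$$
The first derivatives are $O(L^{2/3})$ and the second derivatives are $O(L)$. Interpolation in $\mathcal P_L$ therefore changes the gradients by $O(1)$. Dividing both interpolants by the new value of $\int|\nabla^\perp v|_2$, which is at least $c\log L$, gives the required pair. ∎

### A.6 Proof of Proposition 2

Let $(u,v)$ be the pair, extended periodically, and write $a=\nabla u$ and $b=\nabla^\perp v$. Put
$$z=\delta,\qquad n=W^2,\qquad\ell=\lfloor\sqrt W\rfloor,\qquad\eta=L^2/\sqrt W\le L^{-p-1}.$$

**Step 1: accounting for the terminal edge.** For $x,y\ge0$, let
$$\theta(x)=\tfrac1p(z^r+x^r)^{p/r},\qquad\theta^*(y)=\max_{x\ge0}\big(xy-\theta(x)\big),$$
and let $x(y)$ be the maximizer. The function $\theta$ is convex, and
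$$|\theta'(x)^\gamma-x|\le C_0z\qquad(x\ge0)\tag{5}$$
for some $C_0=C_0(r,p)$. For $x\ge z$, this follows from $\theta'(x)^\gamma=x\,(1+(z/x)^r)^{\gamma(p/r-1)}$. For $x\le z$, it follows from $0\le\theta'(x)\le\theta'(z)$.

Either $\theta'(x(y))=y$, or $x(y)=0$ and $y\le\theta'(0)$. In both cases, (5) gives $|x(y)-y^\gamma|\le C_0z$.

On each triangle choose $h\in H(a)$ and put $\omega=x(|a|_{r'})\,h/|h|_r$, with $\omega=0$ if $a=0$. On the edges of the triangulation, use the value from any adjacent triangle. Then $|\omega|_r\le CL$, and inside each triangle
$$|\omega-b|_r\le Q(a,b)+C_0z,\qquad\theta(|\omega|_r)-\omega\cdot a+\theta^*(|a|_{r'})=0.\tag{6}$$

**Step 2: the reward.** A *current* is a map $J:\mathbb Z_W^2\to\mathbb R^2$. It puts flow $J_i(s)^+$ on the move $s\to s+e_i$, and flow $J_i(s)^-$ on the reverse move. Its net outflow is $\operatorname{div}J(s)=\sum_i\big(J_i(s)-J_i(s-e_i)\big)$. Define
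$$J(s)=\ell^{-2}\sum_{t\in\{0,\dots,\ell-1\}^2}\omega\Big(\frac{s+t}W\Big),\qquad R=z-\operatorname{div}J.$$

Averages at neighbouring states differ in $2\ell$ terms, so $|\operatorname{div}J|\le CL/\ell$. As $z\ge1/L$, this gives $|R/z-1|\le C\eta\le C/L$. For $c$ small, $R$ is thus a positive reward of mean $z$, and $J$ defines an $R$-flow $F$.

Call $s$ *good* if the closed sup-norm ball of radius $\ell/W$ around $s/W$ lies in the interior of a triangle. The edges of the triangulation form $3L$ closed lines on the torus. So the proportion of states that are not good is at most $CL\ell/W\le C\eta/L$. Consequently, if $f$ is constant on triangles and $0\le f\le CL$, then
$$\Big|\frac1n\sum_{s\text{ good}}f(s/W)-\int f\Big|\le C\eta.\tag{7}$$
At a good state, $J_i(s)=J_i(s-e_i)=\omega_i(s/W)$.

**Step 3: a fast flow.** Put $\tilde v(s)=Wv(s/W)$ and
$$B(s)=\big(\tilde v(s)-\tilde v(s-e_2),\ \tilde v(s-e_1)-\tilde v(s)\big).$$
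Then $\operatorname{div}B=0$ and $|B|_1\le CL$. At good states, $B(s)=b(s/W)$. So $J-B$ also defines an $R$-flow. By (6) and (7), its total flow on moves is at most $Cn(\delta+z+\eta)\le Cnz$. Formula (1) gives $T^*(R)\le C$.

**Step 4: the duality gap of a regularized flow.** Put $U(s)=Wu(s/W)$. Let $Y(s)$ be the $\ell_{r'}$ norm of the four numbers $(U(s')-U(s))^+$, where $s'$ runs over the neighbours of $s$. Then $Y\le CL^{p-1}$ everywhere, and $Y(s)=|a(s/W)|_{r'}$ at good states.

For an $R$-flow $F'$, let $X_{F'}(s)$ be the $\ell_r$ norm of its flows on the four moves from $s$. Define
$$g_s(F')=\theta(X_{F'}(s))-\sum_{s'}F'(s\to s')\big(U(s')-U(s)\big)+\theta^*(Y(s)).$$
Hölder's inequality gives
$$g_s(F')\ge\theta(X_{F'}(s))-X_{F'}(s)Y(s)+\theta^*(Y(s))\ge0.\tag{8}$$

By (6), $g_s(F)=0$ at good states, and $g_s(F)\le CL^p$ at the others. Thus $\sum_sg_s(F)\le Cn\eta L^{p-1}$.

Let $\widehat F$ be any $R$-flow with $\mathcal R_{r,p}(\widehat F)\le\mathcal R_{r,p}(F)$. This includes every regularized flow. Since $|R/z-1|\le C\eta$, for each $R$-flow $F'$ the value $\mathcal R_{r,p}(F')$ is within a factor $1\pm C\eta$ of $p\sum_s\theta(X_{F'}(s))$. Therefore
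$$\sum_s\theta(X_{\widehat F}(s))\le\sum_s\theta(X_F(s))+Cn\eta L^p.$$

By flow matching, the linear terms in $\sum_sg_s(F')$ add up to $-\sum_sU(s)(R(s)-z)$, which does not depend on $F'$. We conclude that
$$\frac1n\sum_sg_s(\widehat F)\le C\eta L^p\le\frac CL.\tag{9}$$

**Step 5: a small gap forces a large flow.** Take $c$ small enough that $C_0z\le1/16$. We claim that, at every state,
$$X_{\widehat F}(s)\ge\tfrac12Y(s)^\gamma-\tfrac18-C\,g_s(\widehat F).\tag{10}$$

Write $Y=Y(s)$. The claim is clear if $Y^\gamma\le1/4$. Otherwise, (5) gives $\theta'(x)\le(3/4)^{p-1}Y$ on $[0,Y^\gamma/2]$. On this interval, the non-negative function $x\mapsto\theta(x)-xY+\theta^*(Y)$ thus has slope at most $-c_1$, where
$$c_1=\big(1-(3/4)^{p-1}\big)4^{1-p}.$$
The function is therefore at least $c_1(Y^\gamma/2-x)$ for all $x\ge0$. Together with (8), this proves (10).

Finally, $|a|_{r'}^\gamma\ge|b|_r-Q(a,b)$, so (7) gives $\frac1n\sum_sY(s)^\gamma\ge1-\delta-C\eta$. Average (10) over the states, and use (9) and $\eta\le1/L\le\delta$. For $c$ small, this gives
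$$\frac1n\sum_sX_{\widehat F}(s)\ge\frac38-C\delta\ge\frac14.$$
The $\ell_1$ norm dominates the $\ell_r$ norm, so (1) yields $T(\widehat F)\ge1/(4z)=1/(4\delta)$. ∎

### A.7 Lower Bounds of Theorem 2

Let $W$ be large.

For (c), take the largest $k$ with $L_k^{2p+6}\le W$, where $L_k=L_0(2M)^k$. Then $k\ge c\log W$, and $\delta=(3/4)^k$ is at least $1/L_k$. Propositions 1 and 2 give a reward with $T^*(R)\le C$, all of whose regularized flows satisfy $T\ge\frac14(4/3)^k$. The ratio is at least a fixed positive power of $W$.

For (b), take $L=\lfloor W^{1/10}\rfloor$ and $\delta=C/\log L$. The same propositions give $T^*(R)\le C$ and $T\ge c\log W$.

In both cases $L$ is at least a fixed positive power of $W$. After decreasing $c$, we therefore have $\max_s|R(s)/z-1|\le W^{-c}$. ∎
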